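\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\comp}{comp}

\begin{document}
\title{The complexity of coupled Riccati equations for regime-switching jump-diffusion systems with many regimes, with an application to finance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} This paper determines the cost of solving the coupled differential Riccati equations (CDREs) of a stochastic linear-quadratic problem whose state makes controlled jumps at the transitions of a Markov chain with arbitrarily many regimes. We fix the state dimension, the horizon, a bound on the coefficients and on the variance rate of the jumps, and a uniform convexity constant. The weights may be indefinite. We count the queries to the coefficients that a randomized algorithm needs to compute the solution at one point with small error $\eps$. If the chain switches at rate at most $\Lambda\ge2$, then $\Lambda^{O(\log\log(1/\eps))}\eps^{-O(1)}$ queries suffice, whatever the number of regimes. Conversely, a family of scalar problems requires $\Lambda^{\Omega(\log\log(1/\eps))}\eps^{-\Omega(1)}$ queries. Thus no algorithm in this model is polynomial in $\Lambda$ and $1/\eps$, although polynomial cost is possible when the control does not enter the jumps. Finally, we obtain corresponding bounds for the mean-variance efficient frontier in uniformly nondegenerate markets with bounded coefficients.

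\section{Introduction}

On a complete probability space, let $W$ be a one-dimensional Brownian motion and let $\alpha$ be an independent Markov chain on $\mathcal S=\{1,\dots,L\}$ with deterministic transition rates $\pi_{ij}(s)$. We use the augmented filtration of $(W,\alpha)$. The process $\widetilde N_j$ is the compensated number of transitions into regime $j$, and $\E_{t,i}$ is expectation given $\alpha(t)=i$. For a predictable, square integrable control $u$ with values in $\R^m$, the state $X$ in $\R^n$ satisfies
\begin{equation}\label{state}
dX=(AX+Bu)\,ds+(CX+Du)\,dW+\sum_{j}\big(E_jX(s-)+F_ju\big)\,d\widetilde N_j,\qquad X(t)=x,
\end{equation}
and the cost is
\begin{equation}\label{cost}
J(t,x,i;u)=\E_{t,i}\Big[\int_t^T\big(\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\big)ds+\langle G(\alpha(T))X(T),X(T)\rangle\Big].
\end{equation}
The coefficients are Borel functions evaluated at $(s,\alpha(s-))$, and $Q,R,G$ are symmetric. We write $|\cdot|$ for the Euclidean and operator norms. For constants $K,\mu>0$ and $\Lambda\ge2$, we assume the following for all times and regimes.

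\medskip
\textbf{(H1).} The matrices $A,B,C,D,E_j,F_j,Q,S,R,G$ have norm at most $K$, and
\[
\sum_{j\ne i}\pi_{ij}|E_jx+F_ju|^2\le K^2(|x|^2+|u|^2),\qquad x\in\R^n,\ u\in\R^m .
\]

\textbf{(H2).} $J(t,0,i;u)\ge\mu\,\E_{t,i}\int_t^T|u|^2ds$ for every control $u$.

\smallskip
\textbf{(H3).} $\sum_{j\ne i}\pi_{ij}\le\Lambda$.

\medskip
The second part of (H1) bounds the variance rate of the jumps, just as the first part bounds that of the diffusion. Condition (H2) is uniform convexity, and it allows indefinite weights.

Wu, Li, Xiong and Zhang \cite{WLXZ} proved that the optimal cost is $\langle P(t,i)x,x\rangle$, where $P$ solves a system of $L$ coupled differential Riccati equations (CDREs). When the regime records the status of $d$ firms, sectors or links, $L$ is of order $2^d$ while $\Lambda$ is only of order $d$. The system is then too large to integrate, although each of its equations is easy to write down. This suggests the following problem.

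\medskip
\noindent\textbf{Problem (M-CDRE):} Given $(t,i)$ and $\eps>0$, compute a random matrix $\widehat P$ with $\E|\widehat P-P(t,i)|^2\le\eps^2$.

\medskip
An algorithm knows $n,m,L,T,K,\mu,\Lambda$ and learns everything else through queries. A \emph{query} is any pair $(s,k)\in[0,T]\times\mathcal S$. Its answer consists of all the coefficients at $(s,k)$, including $G(k)$ and the row $(\pi_{kj},E_j,F_j)_{j\ne k}$. Queries may be chosen adaptively and at random. For fixed $(n,T,K,\mu)$, let $\comp(\Lambda,\eps)$ be the infimum of the worst-case expected number of queries, over all algorithms that solve Problem (M-CDRE) for all $L$, all $m$ and all data satisfying (H1)--(H3).

The Riccati theory of stochastic linear-quadratic control goes back to Wonham \cite{Won}, and to Chen, Li and Zhou \cite{CLZ} for indefinite weights. Sun, Li and Yong \cite{SLY} showed by an iteration of Lyapunov equations that uniform convexity yields a strongly regular solution. Zhang, Li and Xiong \cite{ZLX} treated regime switching with a continuous state, and \cite{WLXZ} added controlled jumps at the switches. See \cite{DWXZ1} for the infinite horizon and \cite{DWXZ2} for Poisson jumps with random coefficients. A central observation of \cite{WLXZ}, made in its Remark 4.2, is that the jumps couple the equations much more strongly, so that the usual reduction is no longer available. In portfolio selection, the linear equations of Zhou and Yin \cite{ZY} become nonlinear. We ask whether this difficulty is intrinsic, and how large it is.

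Randomization is a known remedy for large state spaces \cite{Rust}. The sparse sampling method of Kearns, Mansour and Ng \cite{KMN} has a cost independent of the number of states but exponential in the number of periods, which here is of order $\Lambda T$ or more. The closest results are the multilevel Picard methods \cite{EHJK,HJKNW,HJK} and the planning algorithm of Grill et al.\ \cite{Gri}, which linearizes a smooth Bellman operator at a coarse estimate. They are polynomial in $1/\eps$ when a Lipschitz constant or an effective horizon is fixed. If $F_j\ne0$, the CDREs are quadratic in the differences $P(s,j)-P(s,i)$, and the Lipschitz constant grows with $\Lambda$. We know of no earlier bound for this case that is uniform in $L$ and subexponential in $\Lambda$.

Put $\ell(\eps)=\log_2\ln(1/\eps)$. Under (H1)--(H3), our contributions are the following.
\begin{enumerate}
\item For $\eps\le1/3$, a simulated Lyapunov iteration gives $\comp(\Lambda,\eps)\le\Lambda^{21\ell(\eps)+c}\eps^{-17}$, where $c$ depends only on $(n,T,K,\mu)$ (Theorem \ref{upper}). The main step is quadratic convergence in a neighbourhood whose size does not depend on the chain.
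\item If $T\ge1$, $K\ge1$ and $\mu\le1/2$, this bound is optimal up to the constants in the exponents. For all $\Lambda\ge2$ and all small $\eps$,
\[
\ln\comp(\Lambda,\eps)\asymp\ell(\eps)\ln\Lambda+\ln(1/\eps)
\]
(Theorem \ref{lower} and Corollary \ref{sharp}). In particular, the cost is not polynomial in $\Lambda$ and $1/\eps$. The controlled jumps are responsible: if $F_j\equiv0$, then for every $\delta>0$ the multilevel Picard method needs only $O(\Lambda\eps^{-2-\delta})$ queries (Proposition \ref{mlp}).
\item In uniformly nondegenerate markets with bounded coefficients, the efficient frontier obeys the same upper bound. Its query cost is polynomial when prices are continuous, and superpolynomial when a single stock may jump at the switches (Theorem \ref{mv}).
\end{enumerate}

Section \ref{s2} proves estimates that are uniform in the chain. Section \ref{s3} constructs the algorithm, and Section \ref{s4} proves the lower bound. Section \ref{s5} treats portfolio selection.

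\section{Uniform estimates for the Lyapunov iteration}\label{s2}

We first fix notation. Assumptions (H1)--(H3) are in force in this section and the next. The letter $c$ denotes positive constants that depend only on $(n,T,K,\mu)$. We omit the arguments $(s,i)$ where possible, and sums over $j$ exclude $j=i$. For a family $\Delta=(\Delta(i))_{i\in\mathcal S}$ of symmetric $n\times n$ matrices, put
\[
\|\Delta\|=\max_i|\Delta(i)|,\qquad \nabla_j\Delta=\Delta(j)-\Delta(i),\qquad |\nabla\Delta|^2=\sum_j\pi_{ij}|\nabla_j\Delta|^2 .
\]
If $\Delta$ depends on time, $\|\Delta\|_\infty=\sup_s\|\Delta(s)\|$. For $\theta\in\R^{m\times n}$, let $A^\theta=A+B\theta$, $C^\theta=C+D\theta$, $E_j^\theta=E_j+F_j\theta$, and define
\begin{align*}
\cG^\theta\Delta&=\Delta A^\theta+A^{\theta\top}\Delta+C^{\theta\top}\Delta C^\theta
+\sum_j\pi_{ij}\big[\nabla_j\Delta+(\nabla_j\Delta)E_j^\theta+E_j^{\theta\top}\nabla_j\Delta+E_j^{\theta\top}\Delta(j)E_j^\theta\big],\\
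\cL(P)&=PB+C^\top PD+S^\top+\sum_j\pi_{ij}\big[\nabla_jP+E_j^\top P(j)\big]F_j,\\
\cN(P)&=R+D^\top PD+\sum_j\pi_{ij}F_j^\top P(j)F_j .
\end{align*}
The CDREs are
\begin{equation}\label{cdre}
-\dot P=\cG^0P+Q-\cL(P)\cN(P)^{-1}\cL(P)^\top,\qquad P(T)=G .
\end{equation}

We use the following result \cite[Corollary 4.1, Theorem 5.1, Remark 5.1 and Corollary 5.1]{WLXZ}.

\begin{theorem}[Wu, Li, Xiong and Zhang]\label{known}
For bounded coefficients satisfying (H2), the system \eqref{cdre} has a unique solution for which $\cN(P)$ is uniformly positive definite. It satisfies $\cN(P)\ge\mu I$ for a.e.\ $s$. The optimal cost is $\langle P(t,i)x,x\rangle$, and the optimal feedback gain is $-\cN(P)^{-1}\cL(P)^\top$.
\end{theorem}

The chain in \cite{WLXZ} is irreducible. Once uniform convexity holds at every initial time, as in (H2), irreducibility plays no part in the proof.

For $\rho\ge0$, replace $R$ by $R+\rho I$. Then (H2) holds with $\mu+\rho$. Let $J_\rho$, $P_\rho$ and $\Theta_\rho^*$ be the resulting cost, Riccati solution and optimal gain. Put
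\[
\cN_\rho=\cN+\rho I,\qquad Q_\rho^\theta=Q+S^\top\theta+\theta^\top S+\theta^\top(R+\rho I)\theta .
\]
Completing the square gives, for a.e.\ $s$ and every $\theta$,
\begin{equation}\label{square}
\dot P_\rho+\cG^\theta P_\rho+Q_\rho^\theta=(\theta-\Theta_\rho^*)^\top\cN_\rho(P_\rho)(\theta-\Theta_\rho^*).
\end{equation}

Applying (H1) column by column gives $\sum_j\pi_{ij}|E_j^\theta|^2\le nK^2(1+|\theta|^2)$ and $\sum_j\pi_{ij}|F_j\theta|^2\le nK^2|\theta|^2$. It also gives $|\sum_j\pi_{ij}M_jF_j|^2\le K^2\sum_j\pi_{ij}|M_j|^2$ for any $n\times n$ matrices $M_j$. By the Cauchy--Schwarz inequality,
\begin{align}
\Big|\cG^\theta\Delta-\sum_j\pi_{ij}\nabla_j\Delta\Big|&\le c(1+|\theta|)^2\|\Delta\|+c(1+|\theta|)|\nabla\Delta|,\label{b1}\\
|\cG^\theta\Delta-\cG^{\theta'}\Delta|&\le c|\theta-\theta'|\big[(1+|\theta|+|\theta'|)\|\Delta\|+|\nabla\Delta|\big],\label{b2}\\
|\cL(P+\Delta)-\cL(P)|&\le c(\|\Delta\|+|\nabla\Delta|),\qquad |\cN(P+\Delta)-\cN(P)|\le c\|\Delta\|.\label{b3}
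\end{align}

The pointwise bound $|\nabla\Delta|\le2\sqrt\Lambda\|\Delta\|$ loses a factor $\sqrt\Lambda$. We avoid this loss with a norm of BMO type; see \cite{Kaz} for such norms and \cite{KT} for related estimates on Riccati equations.

A \emph{randomized feedback} $\Theta$ assigns to each $(s,i)$ a random matrix $\Theta(s,i)\in\R^{m\times n}$. Its law is required to be Borel in $s$ and supported in a fixed bounded set. We write $\mathsf E$ for expectation over this randomness, and set $\cG^\Theta=\mathsf E\,\cG^{\Theta(s,i)}$ and $Q_\rho^\Theta=\mathsf E\,Q_\rho^{\Theta(s,i)}$. Let $P_\rho^\Theta$ solve the deterministic Lyapunov equation
\begin{equation}\label{lyap}
-\dot P_\rho^\Theta=\cG^\Theta P_\rho^\Theta+Q_\rho^\Theta,\qquad P_\rho^\Theta(T)=G .
\end{equation}
Let $U^\Theta(t,\tau)$ be the linear map $\Delta(\tau)\mapsto\Delta(t)$ for the equation $-\dot\Delta=\cG^\Theta\Delta$. For a possibly random function $f(s,i)$, define
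\[
\|f\|_*^2=\sup_{t,i}\ \E_{t,i}\int_t^T\mathsf E|f(s,\alpha(s))|^2ds .
\]
Functions given only on $[0,\tau]$ are extended by zero.

\begin{lemma}\label{cacc}
Let $\Theta$ be a randomized feedback, $\beta=1+\|\Theta\|_*$ and $\tau\le T$. Suppose that
\begin{equation}\label{sup}
-\dot\Delta=\cG^\Theta\Delta+Z\quad\text{on }[0,\tau],\qquad Z\ge0\text{ bounded}.
\end{equation}
Then $\|\nabla\Delta\|_*\le c\beta\|\Delta\|_\infty$ and $\|\sqrt{\tr Z}\|_*^2\le c\beta^2\|\Delta\|_\infty$.
\end{lemma}

\begin{proof}
Put $\delta=\|\Delta\|_\infty$, $g=\|\nabla\Delta\|_*<\infty$ and $Y=\cG^\Theta\Delta-\sum_j\pi_{ij}\nabla_j\Delta$. By \eqref{b1},
\[
\E_{t,i}\int_t^\tau|Y|\,ds\le c(\beta^2\delta+\beta g).
\]
The process $\Delta(s,\alpha(s))$ has drift $-(Y+Z)$. Taking traces and expectations, we get
\begin{equation}\label{trZ}
\E_{t,i}\int_t^\tau\tr Z\,ds\le2n\delta+n\,\E_{t,i}\int_t^\tau|Y|\,ds\le c(\beta^2\delta+\beta g).
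\end{equation}
The process $\tr[\Delta(s,\alpha(s))^2]$ has drift $\sum_j\pi_{ij}\tr[(\nabla_j\Delta)^2]-2\tr[\Delta(Y+Z)]$. Since $Z\ge0$, it follows that
\[
g^2\le n\delta^2+2\delta\sup_{t,i}\E_{t,i}\int_t^\tau(n|Y|+\tr Z)\,ds\le c(\beta^2\delta^2+\beta\delta g).
\]
Hence $g\le c\beta\delta$. Inserting this in \eqref{trZ} gives the second bound.
\end{proof}

\begin{lemma}\label{path}
For $\rho\ge\rho'\ge0$,
\[
\|P_\rho\|_\infty\le c,\qquad \|\Theta_\rho^*\|_*^2\le\frac{c}{\mu+\rho},\qquad \|\Theta_\rho^*-\Theta_{\rho'}^*\|_*\le c(\rho-\rho').
\]
The optimal state $X$ for $J_\rho(t,x,i;\cdot)$ satisfies $\E\sup_s|X(s)|^2\le c|x|^2$. For every bounded Borel $f\ge0$, it also satisfies
\begin{equation}\label{carl}
\E_{t,i}\int_t^Tf(s,\alpha(s))|X(s)|^2ds\le c\,\|\sqrt f\|_*^2\,|x|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\|u\|_2^2=\E\int_t^T|u|^2ds$. By (H1), the martingale part of \eqref{state} has predictable variation rate at most $c(|X|^2+|u|^2)$. Doob's and Gronwall's inequalities give $\E\sup|X|^2\le c(|x|^2+\|u\|_2^2)$. Splitting $X$ into its responses to $x$ and to $u$, we obtain
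\[
J_\rho(t,x,i;u)\ge\mu\|u\|_2^2-c|x|\|u\|_2-c|x|^2,\qquad |J_\rho(t,x,i;0)|\le c|x|^2 .
\]
Thus $\|P_\rho\|_\infty\le c$, the optimal control has $\|u\|_2\le c|x|$, and the optimal state has $\E\sup|X|^2\le c|x|^2$.

Let $\tau_a$ be the first time at which $|X|^2>a$. By the strong Markov property of $\alpha$, the left side of \eqref{carl} is at most
\[
\int_0^\infty\E\Big[1_{\{\tau_a<T\}}\int_{\tau_a}^Tf\,ds\Big]da\le\|\sqrt f\|_*^2\,\E\sup|X|^2 .
\]
This proves \eqref{carl}.

Let $P^0$ solve \eqref{lyap} with $\Theta=0$. It represents the cost of $u=0$, so $\|P^0\|_\infty\le c$. By \eqref{square}, the difference $P^0-P_\rho$ solves \eqref{sup} with $\Theta=0$ and $Z=\Theta_\rho^{*\top}\cN_\rho(P_\rho)\Theta_\rho^*$. Since $\tr Z\ge(\mu+\rho)|\Theta_\rho^*|^2$, Lemma \ref{cacc} gives the bound on $\|\Theta_\rho^*\|_*$.

Finally, put $\Delta=P_\rho-P_{\rho'}$. Using the optimal control of $J_{\rho'}$ in $J_\rho$ shows that $0\le\Delta\le c(\rho-\rho')I$. By \eqref{square}, $\Delta$ solves \eqref{sup} with $\Theta=\Theta_\rho^*$ and
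\[
Z=(\rho-\rho')\Theta_\rho^{*\top}\Theta_\rho^*+(\Theta_\rho^*-\Theta_{\rho'}^*)^\top\cN_{\rho'}(P_{\rho'})(\Theta_\rho^*-\Theta_{\rho'}^*).
\]
Hence $\|\nabla\Delta\|_*\le c(\rho-\rho')$. The remaining assertion follows from \eqref{b3} and
\[
\cN_\rho(P_\rho)(\Theta_{\rho'}^*-\Theta_\rho^*)=[\cL(P_\rho)-\cL(P_{\rho'})]^\top+[\cN_\rho(P_\rho)-\cN_{\rho'}(P_{\rho'})]\Theta_{\rho'}^* .\qedhere
\]
\end{proof}

The Lyapunov iteration is a form of Newton's method \cite{Kle,PB}. We next show that its region of quadratic convergence is uniform in $L$, $\Lambda$ and $\rho$, and that randomized feedbacks may be used.

\begin{proposition}\label{newton}
There are $\omega_0\in(0,1]$ and $c_1\ge1$, depending only on $(n,T,K,\mu)$, with the following property. If $\rho\ge0$ and a randomized feedback $\Theta$ satisfies $\omega:=\|\Theta-\Theta_\rho^*\|_*\le\omega_0$, then:
\begin{enumerate}
\item[(i)] $\|U^\Theta(t,\tau)\|\le c_1$ for $0\le t\le\tau\le T$;
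\item[(ii)] $\|P_\rho^\Theta-P_\rho\|_\infty\le c_1(1+\rho)\omega^2$, and $\cN_\rho(P_\rho^\Theta)\ge\frac12(\mu+\rho)I$ for a.e.\ $s$;
\item[(iii)] the gain $\Theta^+=-\cN_\rho(P_\rho^\Theta)^{-1}\cL(P_\rho^\Theta)^\top$ satisfies $\|\Theta^+-\Theta_\rho^*\|_*\le c_1\omega^2$, and $|\Theta^+|\le c_1\sqrt\Lambda$ for a.e.\ $s$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\|\Theta\|_*\le c$ by Lemma \ref{path}. Let $\Delta$ be any solution of \eqref{sup}, and put $Y=(\cG^\Theta-\cG^{\Theta_\rho^*})\Delta$. By \eqref{b2}, the Cauchy--Schwarz inequality and Lemma \ref{cacc},
\[
\big\|\sqrt{|Y|}\big\|_*^2\le c\omega\big(\|\Delta\|_\infty+\|\nabla\Delta\|_*\big)\le c\omega\|\Delta\|_\infty .
\]
It\^o's formula along the optimal state $X$ of $J_\rho$ gives
\[
\langle\Delta(t,i)x,x\rangle=\E_{t,i}\Big[\langle\Delta(\tau,\alpha(\tau))X(\tau),X(\tau)\rangle+\int_t^\tau\langle(Y+Z)X,X\rangle\,ds\Big].
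\]
Apply Lemma \ref{path} to the right side. The contribution of $Y$ is at most $c\omega\|\Delta\|_\infty|x|^2$, and it can be absorbed if $\omega_0$ is small. Therefore
\begin{equation}\label{stab}
\|\Delta\|_\infty\le c\|\Delta(\tau)\|+c\big\|\sqrt{|Z|}\big\|_*^2 .
\end{equation}
The case $Z=0$ is (i).

By \eqref{square}, $\Delta=P_\rho^\Theta-P_\rho$ solves \eqref{sup} with $\Delta(T)=0$ and
\[
Z=\mathsf E\big[(\Theta-\Theta_\rho^*)^\top\cN_\rho(P_\rho)(\Theta-\Theta_\rho^*)\big].
\]
So \eqref{stab} and Lemma \ref{cacc} give $\|\Delta\|_\infty+\|\nabla\Delta\|_*\le c(1+\rho)\omega^2$. With \eqref{b3}, this proves (ii) after decreasing $\omega_0$. Next,
\[
\cN_\rho(P_\rho^\Theta)(\Theta_\rho^*-\Theta^+)=[\cL(P_\rho^\Theta)-\cL(P_\rho)]^\top+[\cN(P_\rho^\Theta)-\cN(P_\rho)]\Theta_\rho^* .
\]
By \eqref{b3}, the right side has $\|\cdot\|_*$-norm at most $c(1+\rho)\omega^2$. Also $|\cL(P_\rho^\Theta)|\le c(1+\rho)\sqrt\Lambda$. Since $(1+\rho)/(\mu+\rho)\le c$, both parts of (iii) follow.
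\end{proof}

\section{Randomized solution of CDREs}\label{s3}

This section carries out the Lyapunov iteration by nested simulation, in the manner of iterated rollouts \cite{YDRV}. Each iterate is a program that returns a random gain when it is called at $(s,i)$. We regard this program as a randomized feedback and evaluate its own Lyapunov equation. Its noise then enters the next iterate only to second order, so early iterates need little accuracy.

Enlarge $c_1$ so that $\|\Theta_\rho^*-\Theta_{\rho'}^*\|_*\le c_1|\rho-\rho'|$. Put $\bar\omega=\min\{\omega_0,1/(4c_1)\}$. By Lemma \ref{path}, there is $\rho_0>0$, depending only on $(n,T,K,\mu)$, with $\|\Theta_{\rho_0}^*\|_*\le\bar\omega$. Call $(\Theta,\rho)$ \emph{admissible} if
\[
0\le\rho\le\rho_0,\qquad\|\Theta-\Theta_\rho^*\|_*\le\bar\omega,\qquad|\Theta|\le2c_1\sqrt\Lambda .
\]
A \emph{successor} at $(s,i)$ is a random regime equal to $j\ne i$ with probability $\pi_{ij}(s)/\Lambda$, and to $i$ otherwise. We set $E_i(s,i)=0$ and $F_i(s,i)=0$. Drawing a successor costs one query.

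Proposition \ref{newton}(i) controls second moments of the state, whereas plain Monte Carlo would need fourth moments. We therefore use the splitting method of Kahn and Harris \cite{KH}.

\begin{lemma}\label{eval}
Let $(\Theta,\rho)$ be admissible and $\eta\in(0,1]$. For every $(t,i)$, the matrix $P_\rho^\Theta(t,i)$ can be estimated with root mean square error at most $\eta$, using on average at most $c\Lambda^{12}\eta^{-4}$ queries and independent samples of $\Theta$.
\end{lemma}

\begin{proof}
Assume $t<T$. Let $M=\lceil c'\Lambda^4/\eta\rceil$ with a large constant $c'$, and put $h=(T-t)/M$ and $t_l=t+lh$.

A \emph{move} from $(x,i)$ at step $l$ is defined as follows. Draw $s$ uniformly in $[t_l,t_{l+1}]$. Given $s$, draw independently a sample $\theta$ of $\Theta(s,i)$, a successor $j$, a fair sign $\xi$, and a Bernoulli variable $\chi$ of mean $h\Lambda$. Put
\[
x'=\big[I+hA^\theta+\sqrt h\,\xi C^\theta+(\chi-h\Lambda)E_j^\theta\big]x .
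\]
Put $i'=j$ if $\chi=1$, and $i'=i$ otherwise. The move earns the reward $h\langle Q_\rho^\theta x,x\rangle$.

\emph{Bias.} Define the linear map $V_l$ by $\E\langle\Delta(i')x',x'\rangle=\langle(V_l\Delta)(i)x,x\rangle$, and let $a=hA^\theta-h\Lambda E_j^\theta$. Averaging over $\xi$ and $\chi$ shows that $(V_l\Delta)(i)$ is the expectation of
\begin{multline*}
(1-h\Lambda)\big[(I+a)^\top\Delta(i)(I+a)+hC^{\theta\top}\Delta(i)C^\theta\big]\\
+h\Lambda\big[(I+E_j^\theta+a)^\top\Delta(j)(I+E_j^\theta+a)+hC^{\theta\top}\Delta(j)C^\theta\big].
\end{multline*}
Here $|a|\le ch\Lambda^{3/2}$ and $|C^\theta|+|E_j^\theta|\le c\sqrt\Lambda$. The terms of first order in $h$ have expectation $\int_{t_l}^{t_{l+1}}\cG^\Theta\Delta\,ds$, and those of higher order are bounded by $ch^2\Lambda^3\|\Delta\|$. Since $\|\cG^\Theta\|\le c\Lambda$ by \eqref{b1},
\[
\|V_l-U^\Theta(t_l,t_{l+1})\|\le ch^2\Lambda^3 .
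\]
Now use Proposition \ref{newton}(i) in the identity
\[
V_l\cdots V_{l'-1}-U^\Theta(t_l,t_{l'})=\sum_{q=l}^{l'-1}U^\Theta(t_l,t_q)\big[V_q-U^\Theta(t_q,t_{q+1})\big]V_{q+1}\cdots V_{l'-1}.
\]
For large $c'$, induction on $l'-l$ shows that all these products have norm at most $2c_1$, and that the left side has norm at most $ch\Lambda^3$.

Define $\bar P_M=G$ and $\bar P_l=\int_{t_l}^{t_{l+1}}Q_\rho^\Theta\,ds+V_l\bar P_{l+1}$. Since $|Q_\rho^\theta|\le c\Lambda$, we have $\|\bar P_l\|\le c\Lambda$. Comparison with the variation of constants formula for \eqref{lyap} gives
\[
\|\bar P_0-P_\rho^\Theta(t)\|\le ch\Lambda^4\le\eta/2 .
\]

\emph{Variance.} Start with one particle at $(x,i)$, where $|x|=1$. At each step every particle makes an independent move. It is then replaced by $\nu$ particles at $(x'/|x'|,i')$, where $\nu$ is $|x'|^2$ rounded at random to an adjacent integer so as to preserve the mean. Particles of generation $M$ earn $\langle G(i)x,x\rangle$ at their positions.

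The replacement preserves the expected sum of any quadratic form over the particles. Hence generation $l$ has expected size $\langle(V_0\cdots V_{l-1}I)(i)x,x\rangle\le2c_1$. Moreover, the rewards of the first $l$ steps, plus the sum of $\langle\bar P_l(\cdot)\,\cdot,\cdot\rangle$ over generation $l$, form a martingale in $l$. Each increment is a sum of conditionally independent centered terms, one for each particle. These terms are bounded by $c\Lambda^2$, because $\nu\le c\Lambda$.

Thus the total reward has mean $\langle\bar P_0(i)x,x\rangle$ and variance at most $cM\Lambda^4$, and one run has expected cost at most $cM$. Average $\lceil cM\Lambda^4\eta^{-2}\rceil$ independent runs, and recover the matrix by polarization from at most $n^2$ fixed unit vectors. The expected cost is at most $cM^2\Lambda^4\eta^{-2}\le c\Lambda^{12}\eta^{-4}$.
\end{proof}

\begin{lemma}\label{impr}
Let $(\Theta,\rho)$ be admissible, let $\Theta^+$ be as in Proposition \ref{newton}, and let $\eta\in(0,1]$. There is a randomized feedback $\Theta'$ with $|\Theta'|\le2c_1\sqrt\Lambda$ and with $\mathsf E|\Theta'-\Theta^+|^2\le\eta^2$ for a.e.\ $s$. One sample of $\Theta'$ uses on average at most $c\Lambda^{21}\eta^{-6}$ queries and samples of $\Theta$.
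\end{lemma}

\begin{proof}
Write $P=P_\rho^\Theta(s)$, so that $\|P\|\le c$. The sums over $j$ in $\cL(P)$ and $\cN_\rho(P)$ are the expectations, over a successor $j$, of
\[
\Lambda\big[P(j)-P(i)+E_j^\top P(j)\big]F_j\qquad\text{and}\qquad\Lambda F_j^\top P(j)F_j .
\]
Both matrices have rank at most $n$, so their Frobenius norms are at most $c\Lambda$. For $\eta'\in(0,1]$, replace these expectations by averages over $\lceil\eta'^{-2}\rceil$ independent successors. Replace each required value of $P$ by an estimate from Lemma \ref{eval} with error $\eta'$. The resulting matrices $\widehat\cL,\widehat\cN$ have an error $\zeta=|\widehat\cL-\cL(P)|+|\widehat\cN-\cN_\rho(P)|$ with $\mathsf E\zeta^2\le c\Lambda^2\eta'^2$.

Put $\Theta'=-\widehat\cN^{-1}\widehat\cL^\top$ if $\widehat\cN\ge\frac\mu4I$ and this gain has norm at most $2c_1\sqrt\Lambda$. Put $\Theta'=0$ otherwise. We claim that $|\Theta'-\Theta^+|\le c\sqrt\Lambda\,\zeta$. If $\widehat\cN\ge\frac\mu4I$, then
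\[
|\widehat\cN^{-1}\widehat\cL^\top+\Theta^+|=\big|\widehat\cN^{-1}\big[(\widehat\cL-\cL(P))^\top+(\widehat\cN-\cN_\rho(P))\Theta^+\big]\big|\le c\sqrt\Lambda\,\zeta .
\]
Replacing a gain of norm above $2c_1\sqrt\Lambda$ by zero reduces its distance to $\Theta^+$, since $|\Theta^+|\le c_1\sqrt\Lambda$. If $\widehat\cN\ge\frac\mu4I$ fails, then $\zeta\ge\mu/4$, and the claim holds again.

Take $\eta'=\eta/(c\Lambda^{3/2})$. The expected cost is at most $c\Lambda^{12}\eta'^{-6}\le c\Lambda^{21}\eta^{-6}$.
\end{proof}

\begin{theorem}\label{upper}
Under (H1)--(H3), there is $c=c(n,T,K,\mu)$ such that
\[
\comp(\Lambda,\eps)\le\Lambda^{21\ell(\eps)+c}\,\eps^{-17}\qquad\text{for all }\Lambda\ge2,\ 0<\eps\le1/3 .
\]
\end{theorem}

\begin{proof}
We first decrease $\rho$ to zero in a bounded number of steps, and then use quadratic convergence. Let $\rho_k=\max\{\rho_0-k\bar\omega/(2c_1),0\}$, and let $k_0\le c$ be the first index with $\rho_{k_0}=0$. Put
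\[
\omega_k=\bar\omega\quad(k\le k_0),\qquad\omega_{k+1}=2c_1\omega_k^2\quad(k\ge k_0),\qquad\eta_k=\frac{c_1\omega_k^2}{\sqrt{1+T}} .
\]
Start from $\Theta^{(0)}=0$. Obtain $\Theta^{(k+1)}$ by applying Lemma \ref{impr} to $(\Theta^{(k)},\rho_k)$ with $\eta=\eta_k$.

We claim that $\|\Theta^{(k)}-\Theta_{\rho_k}^*\|_*\le\omega_k$, so that every pair is admissible. This is true for $k=0$. If it is true for $k$, Proposition \ref{newton}(iii) gives
\[
\|\Theta^{(k+1)}-\Theta_{\rho_k}^*\|_*\le c_1\omega_k^2+\sqrt T\,\eta_k\le2c_1\omega_k^2\le\bar\omega/2 .
\]
For $k\ge k_0$ this is the claim for $k+1$. For $k<k_0$, add $\|\Theta_{\rho_k}^*-\Theta_{\rho_{k+1}}^*\|_*\le\bar\omega/2$.

Let $y_k=2c_1\omega_k$. Then $y_{k_0}\le1/2$ and $y_{k+1}=y_k^2$ for $k\ge k_0$. Let $k_1$ be the first $k\ge k_0$ with $y_k^2\le\eps$, so that $k_1\le\ell(\eps)+c$. By Proposition \ref{newton}(ii), the solution of \eqref{lyap} for $(\Theta^{(k_1)},0)$ is within $\eps/4$ of $P$. Estimating it by Lemma \ref{eval} with $\eta=\eps/2$ solves Problem (M-CDRE).

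Let $q_k$ be the supremum over $(s,i)$ of the expected number of queries for one sample of $\Theta^{(k)}$. Every call uses fresh randomness. Conditioning on the past before each call therefore gives $q_0=0$ and
\[
1+q_{k+1}\le c\Lambda^{21}\eta_k^{-6}(1+q_k).
\]
We have $\eta_k\ge y_k^2/c$. If $k_1>k_0$, minimality gives $y_{k_1}=y_{k_1-1}^2>\eps$, and so $\prod_{k=k_0}^{k_1-1}y_k^2\ge y_{k_1}^2\ge\eps^2$. Including the final evaluation, the expected number of queries is at most $(c\Lambda^{21})^{k_1+1}\eps^{-16}$. The factor $c^{\ell(\eps)}$ is a fixed power of $\ln(1/\eps)$, and hence is bounded by a constant times $1/\eps$. Since $\Lambda\ge2$, all remaining constants can be absorbed in $\Lambda^c$.
\end{proof}

\begin{remark}
The algorithm uses a row of the generator only to draw successors, and it performs a bounded number of matrix operations per query. If a successor can be drawn in unit time, the theorem therefore also bounds the number of these operations. The construction in Lemma \ref{impr}, applied to estimates of $P$, gives the optimal gain at a.e.\ time with error $\eps$. It uses $c\Lambda^3\eps^{-2}$ such estimates, each of accuracy $\eps/(c\Lambda^{3/2})$. We have not optimized the exponents, and the constant $c$ may be large.
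\end{remark}

For comparison, we treat uncontrolled jumps. The scheme and its error recursion are those of \cite{EHJK,HJKNW}; only the representation of the linear part has to be adapted.

\begin{proposition}\label{mlp}
Assume (H1)--(H3) and $F_j\equiv0$. For every $\delta>0$ and $\eps\in(0,1]$, Problem (M-CDRE) can be solved with at most $c_\delta\Lambda\eps^{-2-\delta}$ queries on average, where $c_\delta$ depends only on $(n,T,K,\mu,\delta)$.
\end{proposition}

\begin{proof}
Now \eqref{cdre} has the form
\[
-\dot P=\sum_j\pi_{ij}\big[(I+E_j)^\top P(j)(I+E_j)-P-E_j^\top P-PE_j\big]+f(s,i,P(s,i)).
\]
In $f$, project the argument onto a fixed Frobenius ball of symmetric matrices containing all values of $P$, and raise the eigenvalues of $\cN$ to at least $\mu$. Then $P$ still solves the equation, and $f$ is bounded and Lipschitz with constant $c$.

Let $(\alpha,\Phi,\Phi')$ start from $(i,I,I)$ at time $t$. From $(k,\Phi,\Phi')$ it jumps, for each $j\ne k$, to each of
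\[
\big(j,(I+E_j)\Phi,(I+E_j)\Phi'\big),\qquad\big(k,(I-E_j)\Phi,\Phi'\big),\qquad\big(k,\Phi,(I-E_j)\Phi'\big)
\]
at rate $\pi_{kj}$. Thinning simulates this process with at most $3\Lambda T$ queries on average. Since $|x+E_jx|^4+|x-E_jx|^4-2|x|^4\le c|x|^2|E_jx|^2$, (H1) bounds the fourth moments of $\Phi$ and $\Phi'$ by $c$. With an independent uniform time $\tau\in[t,T]$, Dynkin's formula gives
\[
P(t,i)=\E\big[\Phi_T^\top G(\alpha_T)\Phi_T'+\mathcal I(P)\big],\qquad\mathcal I(P)=(T-t)\Phi_\tau^\top f\big(\tau,\alpha_\tau,P(\tau,\alpha_\tau)\big)\Phi_\tau' .
\]

Fix an integer $M>4$ and put $\widehat P_0=0$. Let $\widehat P_k(t,i)$ be the sum, over $0\le l<k$, of the average of $M^{k-l}$ independent copies of $Y_l$, where
\[
Y_0=\Phi_T^\top G(\alpha_T)\Phi_T'+\mathcal I(0),\qquad Y_l=\mathcal I(\widehat P_l)-\mathcal I(\widehat P_{l-1})\quad(l\ge1).
\]
The two terms of $Y_l$ share the same path and the same $\tau$, and recursive calls use fresh randomness. Let $\epsilon_k(t)$ be the largest, over $i$, root mean square Frobenius error of $\widehat P_k(t,i)$. The expectations telescope, so adding the bias and the standard deviations gives
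\[
\epsilon_k(t)\le cM^{-k/2}+c\sum_{l=0}^{k-1}M^{-(k-1-l)/2}\Big(\int_t^T\epsilon_l(s)^2ds\Big)^{1/2}.
\]
By induction, $\epsilon_k(t)\le c(4/M)^{k/2}e^{c^2M(T-t)/2}$. The expected costs satisfy $q_k\le\sum_{l<k}M^{k-l}(c\Lambda+q_l+q_{l-1})$ with $q_0=q_{-1}=0$, so $q_k\le c\Lambda(4M)^k$. It remains to choose $M$ with $2\ln(4M)/\ln(M/4)\le2+\delta$.
\end{proof}

\section{Lower bound for the complexity of CDREs}\label{s4}

Each Lyapunov step squares the error and multiplies the cost by a power of $\Lambda$. We now build problems in which each layer squares the gap between two possible answers and multiplies the cost of distinguishing them by a power of $\Lambda$. Throughout this section $n=m=1$ and $T\ge1$.

The regimes are the words in $\{-1,+1\}$ of length at most $d$, and the empty word $o$ is the root. Words of length $d$, the leaves, are absorbing. Every other word $v$ jumps to each of its two children $v\pm$ at rate $\Lambda/2$. Each of the $d$ levels of transitions is declared \emph{hedged} or \emph{unhedged}.
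\begin{itemize}
\item If the next transition from $v$ is hedged, then $D(v)=0$ and $F_{v\pm}(v)=\pm\Lambda^{-1/2}$.
\item At all other words, including the leaves, $D=1$ and $F_j=0$.
\item The weight $G$ lies in $[\frac12,1]$ at the leaves and equals $1$ elsewhere. All other coefficients vanish.
\end{itemize}
Since $\E X(T)^2=x^2+\E\int u^2ds$, assumptions (H1)--(H3) hold with $K=1$ and $\mu=1/2$. Away from the leaves, \eqref{cdre} becomes
\begin{equation}\label{tree}
-\dot P(s,v)=\Lambda\big[\mathfrak m_v\big(P(s,v+),P(s,v-)\big)-P(s,v)\big].
\end{equation}
Here $\mathfrak m_v$ is the harmonic mean at a hedged level and the arithmetic mean at an unhedged one. Define $p(v)=G(v)$ at the leaves, and $p(v)=\mathfrak m_v(p(v+),p(v-))$ elsewhere.

\begin{lemma}\label{stat}
If $d\le\Lambda/8$, then $|P(0,o)-p(o)|\le e^{-\Lambda/4}$.
\end{lemma}

\begin{proof}
All values lie in $[\frac12,1]$, where both means are $2$-Lipschitz for the maximum norm. Let $z_l(t)$ be the maximum of $|P(t,v)-p(v)|$ over words of length $d-l$. Then $z_0=0$, and \eqref{tree} gives
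\[
z_l(t)\le e^{-\Lambda(T-t)}+2\Lambda\int_t^Te^{-\Lambda(s-t)}z_{l-1}(s)\,ds .
\]
Induction yields $z_l(t)\le5^le^{-\Lambda(T-t)/2}$. Finally, $5^{1/8}\le e^{1/4}$.
\end{proof}

Fix an even integer $N\ge1000$. A \emph{cell} is a binary tree with $N$ levels, of which exactly the odd ones are hedged. Give its set of leaves $\{-1,+1\}^N$ the uniform measure, with mean $\langle\cdot\rangle$ and norm $\|\cdot\|_2$. For a function $g$ on the leaves, let $g^{(l)}$ be its conditional mean given the first $l$ letters. Define the orthogonal projection
\[
\Pi g=\sum_{l\text{ odd}}\big(g^{(l)}-g^{(l-1)}\big).
\]
Let $\Psi(a)$ be the value produced at the root of the cell by positive leaf values $a$.

\begin{lemma}\label{second}
If $|g|\le1$ and $0<\delta<1$, then
\[
\frac{\delta^2}{1+\delta}\|\Pi g\|_2^2\le1+\delta\langle g\rangle-\Psi(1+\delta g)\le\frac{\delta^2}{1-\delta}\|\Pi g\|_2^2 .
\]
\end{lemma}

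\begin{proof}
The minimum over $u$ of $\frac12a_+(x+u)^2+\frac12a_-(x-u)^2$ is $x^2$ times the harmonic mean of $a_+$ and $a_-$. Backward induction therefore gives
\[
\Psi(a)=\min\big\{\langle a(1+Y)^2\rangle:\ Y=\Pi Y\big\}.
\]
For $a=1+\delta g$, the expression being minimized is $1+\delta\langle g\rangle+2\delta\langle Y\,\Pi g\rangle+\langle aY^2\rangle$. Bound the last term below and above by $(1\mp\delta)\|Y\|_2^2$, and minimize.
\end{proof}

For $b\in\{+,-\}$ we define random labels on the leaves of a cell. If $b=+$, let $\sigma_l^2=2/N$ for even $l$ and $\sigma_l=0$ for odd $l$. If $b=-$, exchange even and odd. With independent standard normal variables $\zeta_v$ indexed by words, put
\[
\Gamma_x=\sum_{l=1}^N\sigma_l\,x_l\,\zeta_{x_1\dots x_{l-1}},\qquad x\in\{-1,+1\}^N .
\]
Given $\Gamma$, the labels $g_x\in\{-1,+1\}$ are independent with means $\frac12\sin\Gamma_x$. Write $\E^b$ for expectation under this law. Then $\E^bg_x=0$, and $\Gamma$ has covariance
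\begin{equation}\label{cov}
\Sigma_{xy}^b=\sum_{l=1}^N\sigma_l^2\,x_ly_l\,1_{\{x_1=y_1,\dots,x_{l-1}=y_{l-1}\}} .
\end{equation}
If $x$ and $y$ first differ at level $q$, this equals $\sum_{l<q}\sigma_l^2-\sigma_q^2$. Hence
\begin{equation}\label{close}
\Sigma_{xx}^+=\Sigma_{xx}^-=1,\qquad|\Sigma_{xy}^+-\Sigma_{xy}^-|\le4/N .
\end{equation}
So the two laws have almost equal correlations. They differ, however, in how much of the risk can be hedged.

\begin{lemma}\label{gap}
Let $0<\delta\le1/60$ and $\psi^b=\E^b\Psi(1+\delta g)$. Then
\[
\frac{\delta^2}{40}\le\frac{\psi^+-\psi^-}{\psi^++\psi^-}\le\delta .
\]
\end{lemma}

\begin{proof}
Put $f(z)=\frac1{4e}\sinh z$. The Gaussian characteristic function gives
\[
\E^b[g_xg_y]=f(\Sigma_{xy}^b)+(1-f(1))1_{\{x=y\}} .
\]
Choose uniform words $x,y$ that share their first $l$ letters and are otherwise independent. The average of $g_xg_y$ is then $\|g^{(l)}\|_2^2$. By \eqref{cov}, $\Sigma_{xy}^b$ has mean $v_l=\sum_{q\le l}\sigma_q^2$ and variance $\sum_{q>l}\sigma_q^42^{l+1-q}\le8/N^2$. Since $|f''|\le1$ on $[-1,1]$,
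\[
\big|\E^b\|g^{(l)}\|_2^2-f(v_l)-(1-f(1))2^{l-N}\big|\le4/N^2 .
\]
Let $\gamma^b=\E^b\|\Pi g\|_2^2=\sum_{l\text{ odd}}\E^b\big(\|g^{(l)}\|_2^2-\|g^{(l-1)}\|_2^2\big)$, which lies in $[0,1]$. The sum of $f(v_l)-f(v_{l-1})$ over odd $l$ is $0$ for $b=+$ and $f(1)$ for $b=-$. The terms containing $2^{l-N}$ do not depend on $b$. Therefore
\[
\gamma^--\gamma^+\ge f(1)-\frac8N=\frac{1-e^{-2}}8-\frac8N\ge\frac1{10}.
\]
By Lemma \ref{second}, $1-2\delta^2\le\psi^b\le1$ and
\[
\psi^+-\psi^-\ge\delta^2\Big(\frac{\gamma^-}{1+\delta}-\frac{\gamma^+}{1-\delta}\Big)\ge\delta^2\Big(\frac1{10}-3\delta\Big)\ge\frac{\delta^2}{20}.
\]
Both inequalities follow.
\end{proof}

A \emph{block} consists of $N$ unhedged levels, followed by a cell below each of the $2^N$ vertices reached. Given a label $b$ at its root, label the leaves of these cells independently, each cell with the law $\E^b$. Stack $k$ generations of blocks, so that $d=2kN$. The label at a bottom vertex of one block is the root label of the next block, and different blocks use independent randomness. Finally, give a leaf with label $\pm$ the weight
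\[
G=a_0^\pm:=\tfrac34\big(1\pm\tfrac1{60}\big).
\]
Let $\mathbb P_k^b$ be the resulting law of the problem when the root has label $b$. Only the weights at the leaves are random, so a query reveals at most one leaf label.

\begin{lemma}\label{values}
There are numbers $a_k^\pm$ with $a_k^+-a_k^-\ge40\exp(-8\cdot2^k)$ such that, for $k\le N$ and $N$ larger than an absolute constant,
\[
\mathbb P_k^b\big(|p(o)-a_k^b|\le2k\,2^{-N/4}\big)\ge0.99 .
\]
\end{lemma}

\begin{proof}
Define recursively $a_{h+1}^b=\E^b\Psi\big((a_h^{g_x})_x\big)\in[\frac12,1]$, and write $a_h^\pm=\bar a_h(1\pm\delta_h)$. Since $\Psi$ is positively homogeneous, Lemma \ref{gap} gives $\delta_h^2/40\le\delta_{h+1}\le\delta_h$, with $\delta_0=1/60$. Hence
\[
a_k^+-a_k^-\ge\delta_k\ge40\cdot2400^{-2^k}\ge40\exp(-8\cdot2^k).
\]

Consider a block root $v$ lying $h$ blocks above the leaves, with label $g_v$. Let $\tilde p(v)$ be the value obtained at $v$ when each bottom vertex $x$ of its block is given the value $a_{h-1}^{g_x}$. Given $g_v$, this is an average of $2^N$ independent variables in $[\frac12,1]$ with mean $a_h^{g_v}$. By Hoeffding's inequality, $|\tilde p(v)-a_h^{g_v}|>2^{-N/4}$ has probability at most $2\exp(-8\cdot2^{N/2})$. There are at most $2^{2N^2}$ block roots. For large $N$, with probability at least $0.99$, none of these events occurs.

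Both means are monotone and homogeneous, so they do not increase the maximum distance between logarithms. On the event just described, induction on $h$ gives $|\ln p(v)-\ln a_h^{g_v}|\le2h\,2^{-N/4}$. Since all values are at most $1$, the claim follows.
\end{proof}

The next lemma shows that few leaves carry little information about the root label. We use the Gaussian interpolation formula \cite[Section 1.3]{Tal}. For independent centered Gaussian vectors $\Gamma^\pm$ with covariances $\Sigma^\pm$, put $\Gamma^\lambda=\sqrt\lambda\,\Gamma^++\sqrt{1-\lambda}\,\Gamma^-$. If $\varphi$ is smooth with bounded derivatives, then
\begin{equation}\label{interp}
\frac d{d\lambda}\E\varphi(\Gamma^\lambda)=\frac12\sum_{x,y}(\Sigma_{xy}^+-\Sigma_{xy}^-)\,\E\,\partial_x\partial_y\varphi(\Gamma^\lambda),\qquad0<\lambda<1 .
\end{equation}

\begin{lemma}\label{indist}
Let $\mathcal C$ be an event that prescribes the labels of $q$ distinct leaves. Then
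\[
\beta_k(\mathcal C):=\frac{\mathbb P_k^+(\mathcal C)-\mathbb P_k^-(\mathcal C)}{\mathbb P_k^+(\mathcal C)+\mathbb P_k^-(\mathcal C)}\qquad\text{satisfies}\qquad|\beta_k(\mathcal C)|\le qN^{-k/2}.
\]
\end{lemma}

\begin{proof}
For $k=0$ the root is the only leaf, and the bound is immediate. Let $k\ge1$, and let $x$ range over the bottom vertices of the top block. Let $\mathcal C_x$ be the part of $\mathcal C$ below $x$, and put $\beta_x=\beta_{k-1}(\mathcal C_x)\in[-1,1]$. By induction,
\[
w:=\sum_x|\beta_x|\le qN^{-(k-1)/2}.
\]
We can write $\mathbb P_{k-1}^\pm(\mathcal C_x)=\bar p_x(1\pm\beta_x)$ with $\bar p_x>0$. Conditioning on the Gaussian fields of the top block gives
\[
\mathbb P_k^b(\mathcal C)=\Big(\prod_x\bar p_x\Big)\E^b\varphi(\Gamma),\qquad\varphi(z)=\prod_x\big(1+\tfrac12\beta_x\sin z_x\big).
\]
Each factor of $\varphi$ is at least $\frac12$, so $|\partial_x\partial_y\varphi|\le|\beta_x||\beta_y|\varphi$ for $x\ne y$. Covariances between different cells vanish, so \eqref{close} holds on the whole block. In particular the diagonal terms of \eqref{interp} vanish, and
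\[
\Big|\frac d{d\lambda}\ln\E\varphi(\Gamma^\lambda)\Big|\le\frac{2w^2}N .
\]
Thus $|\ln(\mathbb P_k^+(\mathcal C)/\mathbb P_k^-(\mathcal C))|\le2w^2/N$. It follows that
\[
|\beta_k(\mathcal C)|\le\tanh(w^2/N)\le\min\{1,w^2/N\}\le w/\sqrt N\le qN^{-k/2}.\qedhere
\]
\end{proof}

We can now prove the lower bound, by the averaging argument of Yao \cite{Yao}.

\begin{theorem}\label{lower}
There is an absolute constant $\eps_0>0$ with the following property. Let $T\ge1$, $0<\eps\le\eps_0$ and $\Lambda\ge\ln^2(1/\eps)$. Consider the time-invariant problems satisfying (H1)--(H3) with $n=m=K=1$, $\mu=1/2$ and $L\le2^\Lambda$, in which each regime can jump to at most two others. Any algorithm that solves Problem (M-CDRE) for all these problems makes, on one of them, at least
\[
\Lambda^{\ell(\eps)/3}
\]
queries on average.
\end{theorem}

\begin{proof}
Put $k=\lfloor\ell(\eps)\rfloor-3$, so that $\exp(-8\cdot2^k)\ge\eps$. Let $N$ be the largest even integer not exceeding $\Lambda/(16k)$, so that $d=2kN\le\Lambda/8$. We have $k\le\log_2\Lambda$ and $\eps\ge e^{-\sqrt\Lambda}$. If $\eps_0$ is small, then $\Lambda$ is large, and
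\[
1\le k\le N,\qquad N\ge\Lambda^{3/4},\qquad2k\,2^{-N/4}+e^{-\Lambda/4}\le\eps .
\]
By Lemmas \ref{stat} and \ref{values}, $a_k^+-a_k^-\ge40\eps$, and $|P(0,o)-a_k^b|\le\eps$ with $\mathbb P_k^b$-probability at least $0.99$.

Suppose that an algorithm has worst-case expected cost $q$. Abort it if it attempts more than $10q$ queries. Otherwise, guess $b$ by comparing its output with $\frac12(a_k^++a_k^-)$. By Markov's inequality, under either law this test fails with probability at most $0.01+19^{-2}+0.1<0.12$. So the probabilities of the answer $+$ under the two laws differ by at least $0.76$.

Now fix the internal randomness of the test. Its possible transcripts partition the leaf labellings into events $\mathcal C$, each of which prescribes at most $10q$ labels. By Lemma \ref{indist}, the two probabilities of the answer $+$ differ by at most
\[
\frac12\sum_{\mathcal C}\big|\mathbb P_k^+(\mathcal C)-\mathbb P_k^-(\mathcal C)\big|\le10qN^{-k/2}.
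\]
Averaging over the internal randomness, we obtain
\[
q\ge\frac{N^{k/2}}{14}\ge\frac1{14}\Lambda^{3(\ell(\eps)-4)/8}\ge\Lambda^{\ell(\eps)/3}
\]
when $\eps_0$ is small enough.
\end{proof}

\begin{corollary}\label{sharp}
Let $n\ge1$, $T\ge1$, $K\ge1$ and $0<\mu\le1/2$. There are $c,\eps_1>0$, depending only on these numbers, such that for all $\Lambda\ge2$ and $0<\eps\le\eps_1$,
\[
\frac1c\le\frac{\ln\comp(\Lambda,\eps)}{\ell(\eps)\ln\Lambda+\ln(1/\eps)}\le c .
\]
In particular, $\comp(\Lambda,1/\Lambda)=\Lambda^{\Theta(\log\log\Lambda)}$ as $\Lambda\to\infty$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{upper}. For the lower bound we may take $n=1$, since a scalar problem can be padded with zeros.

Let a root regime jump at total rate $1$ to one of $M=\lfloor1/(160\eps)\rfloor$ absorbing regimes, chosen uniformly. Take $D=1$, and let all other coefficients except $G$ vanish. Compare $G\equiv1$ with the problem in which one uniformly chosen absorbing regime has $G=1/2$. The values at the root differ by $(1-e^{-T})/(2M)\ge40\eps$. A test with $q$ queries distinguishes the two cases with advantage at most $q/M$. The preceding proof therefore gives $\comp(\Lambda,\eps)\ge M/14$.

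If $\Lambda\ge\ln^2(1/\eps)$, combine this with Theorem \ref{lower}. Otherwise $\ell(\eps)\ln\Lambda\le\ln(1/\eps)$ for small $\eps$, and the bound $M/14$ suffices.
\end{proof}

\begin{remark}
The theorem excludes an efficient Feynman--Kac formula for \eqref{cdre}. Suppose that $P(t,i)$ has an unbiased estimator with variance at most $v$ and expected cost at most $q$ on the class of Theorem \ref{lower}. Averaging independent copies to accuracy $1/\Lambda$ shows that $q(1+v\Lambda^2)\ge\Lambda^{(\log_2\ln\Lambda)/3}$ for large $\Lambda$. Together with Proposition \ref{mlp}, this gives a quantitative form to \cite[Remark 4.2]{WLXZ}. The bound concerns query access, so special models given by explicit formulas may still be easier.
\end{remark}

\section{Application to mean-variance portfolio selection}\label{s5}

We take the market of \cite[Section 6]{WLXZ}, with interest rate $r$ and $m$ stocks whose prices may jump at the switches. If $u$ is the vector of amounts held in the stocks, the wealth satisfies
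\[
dX=(rX+Bu)\,ds+\sigma u\,dW+\sum_j\gamma_ju\,d\widetilde N_j,\qquad X(0)=x,
\]
where $B,\sigma,\gamma_j$ are row vectors depending on time and regime. We assume (H3) and, for some $\delta_0>0$,
\begin{equation}\label{market}
|r|,|B|,|\gamma_j|\le K,\qquad\delta_0I\le\sigma^\top\sigma+\sum_j\pi_{ij}\gamma_j^\top\gamma_j\le K^2I .
\end{equation}
For the initial regime $i$, define three numbers $P,H,\kappa$ by
\begin{equation}\label{three}
\min_u\E(X(T)+y)^2=Px^2+2Hxy+(1-\kappa)y^2,\qquad x,y\in\R .
\end{equation}
When every target mean $z$ is feasible, $\kappa>0$ and the efficient frontier is \cite[Theorem 6.2]{WLXZ}
\[
\operatorname{Var}X(T)=\kappa^{-1}(Hx-z)^2+Px^2-z^2 .
\]

\begin{theorem}\label{mv}
Consider the estimation of $(P,H,\kappa)$, each with root mean square error $\eps\le1/3$, in markets satisfying (H3) and \eqref{market}.
\begin{enumerate}
\item[(i)] On average, $\Lambda^{21\ell(\eps)+c}\eps^{-17}$ queries suffice. Here $c$ depends only on $(T,K,\delta_0)$, and not on the numbers of regimes and stocks.
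\item[(ii)] If $\gamma_j\equiv0$, then for every $\delta>0$, $c_\delta\Lambda\eps^{-2-\delta}$ queries suffice, where $c_\delta$ depends only on $(T,K,\delta_0,\delta)$.
\item[(iii)] If $\eps\le\eps_0$ and $\Lambda\ge\ln^2(1/\eps)$, then $\Lambda^{\ell(\eps)/3}$ queries are necessary in the worst case. This holds already for one stock, $r=0$, $T=2$ and $K=\delta_0=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Adjoin the constant $y$ to the state. Then \eqref{three} is a problem of the form \eqref{state}--\eqref{cost} with $n=2$, and $P$, $H$, $1-\kappa$ are the entries of its Riccati matrix at $(0,i)$. Assumption (H1) holds with $\max\{K,2\}$ in place of $K$. By It\^o's formula and \eqref{market},
\[
\frac d{ds}\E X^2\ge-a\,\E X^2+\frac{\delta_0}2\E|u|^2,\qquad a=2K+\frac{2K^2}{\delta_0}.
\]
Hence (H2) holds with $\mu=\frac12\delta_0e^{-aT}$. Parts (i) and (ii) follow from Theorem \ref{upper} and Proposition \ref{mlp}.

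For (iii), take a tree problem of Section \ref{s4} with horizon $1$ and weights $G$. On $[0,1]$, use its chain and set $B=0$, $\sigma=D$ and $\gamma_j=F_j$. Note that $\gamma_j>-1$, so the stock price stays positive. On $(1,2]$, freeze the chain and set $\sigma=1$ and $B(v)=\sqrt{-\ln G(v)}<1$. With $r=0$, condition \eqref{market} holds for $K=\delta_0=1$.

On $(1,2]$ the scalar Riccati equation is $\dot P=B^2P$ with $P(2)=1$, so $P(1,v)=G(v)$. Thus the number $P$ in \eqref{three}, for the initial regime $o$, equals the value $P(0,o)$ of the tree problem. Each query to the market can be answered by one query to the tree problem. The proof of Theorem \ref{lower} now gives the result.
\end{proof}

\begin{remark}
In the markets of part (iii) the frontier is $\operatorname{Var}X(T)=\frac P{1-P}(z-x)^2$. The map $k\mapsto k/(1+k)$ is $1$-Lipschitz on $[0,\infty)$, so the same lower bound holds for its single coefficient $P/(1-P)$.
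\end{remark}

\begin{thebibliography}{99}\small
\bibitem{CLZ} S. Chen, X. Li and X. Y. Zhou, Stochastic linear quadratic regulators with indefinite control weight costs, \emph{SIAM J. Control Optim.} 36 (1998), 1685--1702.
\bibitem{DWXZ2} K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: a stochastic value-flow approach, arXiv:2605.13204, 2026.
\bibitem{DWXZ1} K. Ding, F. Wu, J. Xiong and X. Zhang, Closed-loop solvability of infinite-horizon stochastic linear-quadratic problem for Markov regime-switching jump-diffusion system, arXiv:2607.24004, 2026.
\bibitem{EHJK} W. E, M. Hutzenthaler, A. Jentzen and T. Kruse, Multilevel Picard iterations for solving smooth semilinear parabolic heat equations, \emph{Partial Differ. Equ. Appl.} 2 (2021), 80.
\bibitem{Gri} J.-B. Grill, O. Darwiche Domingues, P. M\'enard, R. Munos and M. Valko, Planning in entropy-regularized Markov decision processes and games, \emph{Adv. Neural Inf. Process. Syst.} 32 (2019).
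\bibitem{HJK} M. Hutzenthaler, A. Jentzen and T. Kruse, Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities, \emph{Found. Comput. Math.} 22 (2022), 905--966.
\bibitem{HJKNW} M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen and P. von Wurstemberger, Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations, \emph{Proc. R. Soc. A} 476 (2020), 20190630.
\bibitem{KH} H. Kahn and T. E. Harris, Estimation of particle transmission by random sampling, \emph{Nat. Bur. Standards Appl. Math. Ser.} 12 (1951), 27--30.
\bibitem{Kaz} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.
\bibitem{KMN} M. Kearns, Y. Mansour and A. Y. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes, \emph{Mach. Learn.} 49 (2002), 193--208.
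\bibitem{Kle} D. L. Kleinman, On an iterative technique for Riccati equation computations, \emph{IEEE Trans. Automat. Control} 13 (1968), 114--115.
\bibitem{KT} M. Kohlmann and S. Tang, Multidimensional backward stochastic Riccati equations and applications, \emph{SIAM J. Control Optim.} 41 (2003), 1696--1721.
\bibitem{PB} M. L. Puterman and S. L. Brumelle, On the convergence of policy iteration in stationary dynamic programming, \emph{Math. Oper. Res.} 4 (1979), 60--69.
\bibitem{Rust} J. Rust, Using randomization to break the curse of dimensionality, \emph{Econometrica} 65 (1997), 487--516.
\bibitem{SLY} J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, \emph{SIAM J. Control Optim.} 54 (2016), 2274--2308.
\bibitem{Tal} M. Talagrand, \emph{Mean Field Models for Spin Glasses, Volume I}, Springer, 2011.
\bibitem{Won} W. M. Wonham, On a matrix Riccati equation of stochastic control, \emph{SIAM J. Control} 6 (1968), 681--697.
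\bibitem{WLXZ} F. Wu, X. Li, J. Xiong and X. Zhang, Stochastic linear-quadratic control problem for regime-switching jump-diffusion system and its application to finance, arXiv:2609.27589, 2026.
\bibitem{YDRV} X. Yan, P. Diaconis, P. Rusmevichientong and B. Van Roy, Solitaire: man versus machine, \emph{Adv. Neural Inf. Process. Syst.} 17 (2004).
\bibitem{Yao} A. C. Yao, Probabilistic computations: toward a unified measure of complexity, \emph{Proc. 18th IEEE Symp. Foundations of Computer Science} (1977), 222--227.
\bibitem{ZLX} X. Zhang, X. Li and J. Xiong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems of Markovian regime switching system, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), 69.
\bibitem{ZY} X. Y. Zhou and G. Yin, Markowitz's mean-variance portfolio selection with regime switching: a continuous-time model, \emph{SIAM J. Control Optim.} 42 (2003), 1466--1482.
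\end{thebibliography}

\end{document}
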